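\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}

\newcommand{\Pol}{\mathbb{P}}
\newcommand{\Aut}{\mathbb{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\rng}[1]{\| #1 \|_{rng}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Sign}{Sign}

\numberwithin{equation}{section}

\title[The Sharp Range Bound for the Signum Consensus Protocol]{A Short Proof of the Sharp Range Bound for the Signum Consensus Protocol on Weighted Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider the signum consensus protocol on a directed graph with nonnegative weights and bounded disturbances, with solutions taken in the Filippov sense in which each sign function is evaluated independently. Li, Wang and Li proved that, away from consensus, the range of the agent states grows at a rate of at most the Polarization Index, and that a suitable disturbance and solution attain this rate. We give a short elementary proof. The extremal solution is written down by a formula: it is one fixed configuration, translated and rescaled in time. That configuration maximizes the sum of the coordinates over a compact subset of the unit cube, whatever the sign of the index. No existence theorem for differential inclusions and no nonsmooth chain rule is used. The consensus criterion, the exact worst-case consensus time and two known formulas for the index follow in a few lines.
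\end{abstract}

\maketitle

\section{Introduction}

A consensus protocol is a local rule by which the agents of a network try to agree on a common value. Under the signum protocol, agent $i$ observes only whether each neighbor lies above or below it, and moves according to the weighted vote
\begin{equation}\label{e:protocol}
    \dot{x}_i(t)=\sum_{j} w_{ji}\sign\big(x_j(t)-x_i(t)\big),
\end{equation}
where $w_{ji}\ge 0$ is the weight that agent $i$ gives to agent $j$.

Finite-time convergence of such rules has mostly been studied under symmetry or balance conditions on the weights \cite{chen,franceschelli}. Li, Wang and Li \cite{lww} treated arbitrary nonnegative weights and bounded disturbances, allowing each sign function to take its own value in $[-1,1]$ at a tie. They attached to the graph a number $\Pol$, the Polarization Index. Their main theorem \cite[Theorem 2]{lww} says that the range $\max_i x_i-\min_i x_i$ grows at a rate of at most $\Pol$ while it is positive. It also says that, for each initial range, some disturbance and some solution realize this rate exactly.

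The only earlier proof we know is the original one \cite[Appendices A, C, D and E]{lww}. For the upper bound it follows Usevitch and Panagou \cite{usevitch}, combining generalized gradients with the nonsmooth chain rule of \cite{shevitz}. The harder half is sharpness. Two optimal groups of agents are sent along straight lines, and the remaining agents must be kept between them. To do this, the original proof sets up an auxiliary time-dependent differential inclusion, solves it by Filippov's existence theorem \cite{filippov}, confines the solution by a second differential estimate, and joins the pieces.

Our \textit{first} and main simplification removes the dynamics from this half. The vote in \eqref{e:protocol} depends only on the order of the states, so it is unchanged when a configuration $y\in[0,1]^n$ is translated and rescaled. Such a motion is a solution, for a suitable disturbance, as soon as $y$ satisfies two inequalities per agent. We impose one of the two and push $y$ up as far as possible. The other then holds automatically. This is a finite-dimensional use of Perron's principle that a maximal subsolution is a solution \cite{perron,ishii}. It is also akin to the generalized cores of \cite{batagelj}, which are maximal vertex sets subject to monotone threshold inequalities.

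The \textit{second} simplification is smaller. For the upper bound we keep the plan of \cite{lww,usevitch}, but replace nonsmooth calculus by the familiar fact that a differentiable function has zero derivative at an interior minimum. The whole proof thus needs only compactness in $\mathbb{R}^n$ and one-variable calculus for absolutely continuous functions. No result of \cite{lww} is assumed.

Section~\ref{s:model} recalls the system and its solutions. Section~\ref{s:consensus} states Lemma~\ref{l:profile}, which supplies the configuration $y$, followed by the main theorem and the consensus criterion. Section~\ref{s:computation} recovers two formulas for $\Pol$ as by-products, Section~\ref{s:examples} has two examples, and Section~\ref{s:conclusion} concludes. The lemma and the theorem are proved in Appendices~\ref{a:profile} and~\ref{a:main}.

\subsection*{\textbf{Notation}}
We write $\cV=\{1,\dots,n\}$, and $V^c=\cV\setminus V$ for $V\subset\cV$. The all-ones and zero vectors are $\pmb{1}$ and $\pmb{0}$. Sums of sets are Minkowski sums, $\chi_J$ is the indicator of a set $J$, and $\sup\emptyset=-\infty$.

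\section{Dynamic Modeling}\label{s:model}

Fix $n\ge2$ and a weight matrix $\cW=[w_{ij}]\in\mathbb{R}_{\ge0}^{n\times n}$. The system of \cite{lww} is
\begin{equation}\label{e:system}
    \dot{x}_i(t)=d_i(t,x(t))+\sum_{j\ne i}w_{ji}\sign\big(x_j(t)-x_i(t)\big),\qquad i\in\cV.
\end{equation}
The diagonal of $\cW$ serves to bound the disturbance: we call $d:\mathbb{R}\times\mathbb{R}^n\to\mathbb{R}^n$ \emph{admissible} if $|d_i(t,x)|\le w_{ii}$ for all $i$, $t$ and $x$.

The solution concept is that of \cite[Section 3]{lww}, taken from \cite[p.~54]{filippov}. Each term of \eqref{e:system} is separately replaced by the convex hull of its limit values. Thus let $\mathcal{D}_i(t,x)$ be the convex hull of all limits of $d_i(t^k,x^k)$ with $(t^k,x^k)\to(t,x)$, and let
\begin{equation}
    \mathcal{U}_i(x):=\sum_{j\ne i}w_{ji}\Sign(x_j-x_i),
\end{equation}
where $\Sign(0):=[-1,1]$ and $\Sign(s):=\{\sign(s)\}$ for $s\ne0$. Since each term enters only one equation, the set-valued right-hand side in \cite{lww} is the product of the intervals $\mathcal{D}_i(t,x)+\mathcal{U}_i(x)$.

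\begin{Definition}[Filippov Solution]\label{d:solution}
A solution of \eqref{e:system} on an interval $I$ is a locally absolutely continuous map $x:I\to\mathbb{R}^n$ such that $\dot{x}_i(t)\in\mathcal{D}_i(t,x(t))+\mathcal{U}_i(x(t))$ for all $i\in\cV$ and almost all $t\in I$.
\end{Definition}

\begin{Definition}[Strong Consensus]
System \eqref{e:system} achieves Strong Consensus if $x_i(t)-x_j(t)\to0$ as $t\to\infty$, for all $i,j\in\cV$ and every solution on an interval $[t^0,\infty)$.
\end{Definition}

\section{Consensus Analysis}\label{s:consensus}

For $x\in\mathbb{R}^n$, let $M(x)$ and $m(x)$ be the largest and smallest coordinates of $x$, and let $S_M(x)$ and $S_m(x)$ be the sets of agents at which they occur. The range of $x$ is $\rng{x}:=M(x)-m(x)$.

For every $i\in\cV$ and $V\subset\cV$, put
\begin{equation}
    \beta_i(V):=\sum_{j\in V}w_{ji}-\sum_{j\notin V}w_{ji}.
\end{equation}
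We use without further comment that $\beta_i(V)$ is nondecreasing in $V$ and that $\beta_i(V^c)=-\beta_i(V)$. Set
\begin{equation}
    \ell_i(x):=\beta_i(\{j\mid x_j>x_i\}),\qquad h_i(x):=\beta_i(\{j\mid x_j\ge x_i\}).
\end{equation}
These are the lowest and highest velocities available to agent $i$ at the state $x$. Indeed, adding up the endpoints of the intervals gives
\begin{equation}\label{e:interval}
    [-w_{ii},w_{ii}]+\mathcal{U}_i(x)=[\ell_i(x),h_i(x)].
\end{equation}

In this notation, the Autonomy Index of a nonempty set $V\subset\cV$ and the Polarization Index \cite[(5.5) and (5.7)]{lww} are
\begin{align}
    \Aut(V)&:=\sup\{c\in\mathbb{R}\mid \beta_i(\emptyset)\le c\le\beta_i(V)\ \text{for all } i\in V\},\\
    \Pol=\Pol(\cW)&:=\max_{\substack{V_1,V_2\ne\emptyset\\ V_1\cap V_2=\emptyset}}\big[\Aut(V_1)+\Aut(V_2)\big].\label{e:P}
\end{align}
We need only two properties of $\Aut$, both immediate from its definition:
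\begin{itemize}
    \item[(A1)] If $\beta_i(\emptyset)\le c\le\beta_i(V)$ for all $i\in V$, then $c\le\Aut(V)$. In particular, $\beta_i(\emptyset)\le\Aut(\{i\})$.
    \item[(A2)] $\Aut(V)\le\beta_i(V)$ for all $i\in V$.
\end{itemize}
They show that $\Pol$ is finite, since a pair of singletons competes in \eqref{e:P}.

The lemma below gives a configuration in which the agents can move with velocities that are an affine function of their positions, with slope $\Pol$.

\begin{Lemma}\label{l:profile}
There are $b\in\mathbb{R}$ and $y\in[0,1]^n$ with $\rng{y}=1$ such that
\begin{equation}\label{e:profile}
    \ell_i(y)\le b+\Pol y_i\le h_i(y)\qquad\forall i\in\cV.
\end{equation}
\end{Lemma}
\begin{proof}
See Appendix~\ref{a:profile}.
\end{proof}

\begin{Theorem}[{\cite[Theorem 2]{lww}}]\label{t:main}
Let $n\ge2$ and $\cW\in\mathbb{R}_{\ge0}^{n\times n}$. If $d$ is admissible and $x$ is a solution of \eqref{e:system} on an interval $I$, then
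\begin{equation}\label{e:upper}
    \rng{x(t)}\le\max\big\{0,\ \rng{x(t^0)}+(t-t^0)\Pol\big\}\qquad\text{for all } t^0\le t \text{ in } I.
\end{equation}
Conversely, for each $r\ge0$ there are an admissible disturbance $d^*$ and a corresponding solution $x^*:\mathbb{R}\to\mathbb{R}^n$ with
\begin{equation}\label{e:sharp}
    \rng{x^*(t)}=\max\{0,\ r+\Pol t\}\qquad\forall t\in\mathbb{R}.
\end{equation}
\end{Theorem}
\begin{proof}
See Appendix~\ref{a:main}.
\end{proof}

In \cite{lww}, the bound \eqref{e:upper} is printed with $t$ in place of $t-t^0$. This is a misprint: the proof there takes $t^0=0$, and Section~\ref{ss:negative} shows that the elapsed time is needed in general.

\begin{Corollary}[{\cite[Corollary 1]{lww}}]\label{c:consensus}
System \eqref{e:system} achieves Strong Consensus for every admissible disturbance if and only if $\Pol<0$. In that case, $r/|\Pol|$ is the largest consensus time over all admissible disturbances and all solutions on $[0,\infty)$ with $\rng{x(0)}=r$.
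\end{Corollary}
\begin{proof}
If $\Pol\ge0$, the solution $x^*$ with $r=1$ has range at least $1$ for all $t\ge0$. If $\Pol<0$, then by \eqref{e:upper} a solution with initial range $r$ has range $0$ once a time $r/|\Pol|$ has elapsed, and by \eqref{e:sharp} the solution $x^*$ takes exactly this long.
\end{proof}

\section{\texorpdfstring{Computation of $\Pol(\cW)$}{Computation of P(W)}}\label{s:computation}

The algorithm of \cite{lww} rests on two further descriptions of $\Pol$. They have separate proofs there, the second by induction on the number of agents outside $V_1\cup V_2$. Neither is needed for Theorem~\ref{t:main}, but both follow from our argument. For nonempty $V\subset\cV$, let $\Aut_u(V):=\min_{i\in V}\beta_i(V)$, and put
\begin{equation}
    \Pol_u:=\max_{\substack{V_1,V_2\ne\emptyset\\ V_1\cap V_2=\emptyset}}\big[\Aut_u(V_1)+\Aut_u(V_2)\big],\qquad
    z^*:=\max_{\emptyset\ne V\subsetneq\cV}\big[\Aut_u(V)+\Aut_u(V^c)\big].
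\end{equation}

\begin{Corollary}[{\cite[Theorem 3 and Lemma 3]{lww}}]\label{c:formulas}
We have $\Pol=\Pol_u\ge z^*$. If $z^*\le0$, then $\Pol=z^*$.
\end{Corollary}
\begin{proof}
The function $\Aut_u$ also satisfies (A1) and (A2), so Theorem~\ref{t:main} holds with $\Pol_u$ in place of $\Pol$. Comparing \eqref{e:sharp} for each constant with \eqref{e:upper} for the other, at $r=1$, $t^0=0$ and small $t>0$, gives $\Pol=\Pol_u$. Clearly $\Pol_u\ge z^*$.

Take $b$ and $y$ from Lemma~\ref{l:profile}, and let $V=\{i\mid y_i>0\}$, a nonempty proper subset of $\cV$. For $i\in V$ we have $\beta_i(V)\ge h_i(y)\ge b+\Pol y_i$. For $i\notin V$ we have $\beta_i(V^c)=-\ell_i(y)\ge-b$. Hence $z^*\ge\min_{i\in V}\Pol y_i$. If $z^*\le0$, this forces $\Pol\le0$, and then $y_i\le 1$ gives $z^*\ge\Pol$.
\end{proof}

\section{Illustrative Examples}\label{s:examples}

As long as $r+\Pol t>0$, the solution built in Appendix~\ref{a:main} is $x^*(t)=bt\pmb{1}+(r+\Pol t)y$. We display it in two small cases.

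\subsection{\texorpdfstring{An example with $\Pol(\cW)>0$}{An example with P(W) > 0}}

Let $n=3$, $w_{11}=w_{22}=2$ and $w_{13}=1$, with all other weights zero. Then $\Pol=4$, attained by the pair $\{1\},\{2\}$, and Lemma~\ref{l:profile} holds with $b=-2$ and $y=[1,0,3/4]^T$. The disturbance $[2,-2,0]^T$ produces
\[
    x^*(t)=[\,r+2t,\ -2t,\ 3r/4+t\,]^T,\qquad t\ge0.
\]
Agent $3$ has speed at most $1$, so it cannot travel with either extreme. Coordinates strictly between $0$ and $1$ must therefore be allowed in Lemma~\ref{l:profile}.

\subsection{\texorpdfstring{An example with $\Pol(\cW)<0$}{An example with P(W) < 0}}\label{ss:negative}

Let $n=2$, $w_{12}=w_{21}=1$ and $w_{11}=w_{22}=0$. Then $\Pol=-2$, and we may take $b=1$ and $y=[1,0]^T$. The solution is $x^*(t)=[r-t,\,t]^T$ until the agents meet at time $r/2$. For $r=3$ and $t=t^0=1$ its range is $1$, whereas $\max\{0,\rng{x^*(t^0)}+\Pol t\}=0$. So $t-t^0$ cannot be replaced by $t$ in \eqref{e:upper}.

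\section{Conclusion}\label{s:conclusion}

For solutions in the sense of Definition~\ref{d:solution}, the worst case of the signum protocol has a simple form. For $t\ge0$, each agent moves at constant velocity under a constant disturbance, and all agents stop if the range shrinks to zero. Finding this motion is a static problem, solved by one maximization. The construction uses the independence of the sign functions at ties, and we make no claim of sharpness for more restrictive notions of solution.

\appendix

\section{Proof of Lemma~\ref{l:profile}}\label{a:profile}

Let $(V_1,V_2)$ attain the maximum in \eqref{e:P}. Put $b:=-\Aut(V_2)$, so that $b+\Pol=\Aut(V_1)$. Both numbers are finite because $\Pol$ is. By (A2),
\begin{equation}\label{e:inside}
    b+\Pol\le\beta_i(V_1)\quad\forall i\in V_1,\qquad\qquad \beta_i(V_2^c)\le b\quad\forall i\in V_2.
\end{equation}
Replacing either set by a singleton $\{i\}$ disjoint from the other cannot increase the sum in \eqref{e:P}. Since $\Aut(\{i\})\ge\beta_i(\emptyset)=-\beta_i(\cV)$ by (A1), this gives
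\begin{equation}\label{e:outside}
    b\le\beta_i(\cV)\quad\forall i\notin V_1,\qquad\qquad \beta_i(\emptyset)\le b+\Pol\quad\forall i\notin V_2.
\end{equation}

Define
\[
    K:=\big\{y\in[0,1]^n \bigm| y=1\text{ on }V_1,\ \ y=0\text{ on }V_2,\ \ b+\Pol y_i\le h_i(y)\text{ for all }i\in\cV\big\}.
\]
The first inequalities of \eqref{e:inside} and \eqref{e:outside} say exactly that $\chi_{V_1}\in K$. The set $K$ is closed: strict inequalities $y_j<y_i$ persist near any point $y$, so $h_i(z)\le h_i(y)$ for all $z$ close to $y$. We may therefore choose $y\in K$ maximizing $\sum_i y_i$. It has $\rng{y}=1$ and satisfies the right-hand inequality of \eqref{e:profile}.

Suppose that $b+\Pol y_i<\ell_i(y)$ for some $i$. Then $i\notin V_2$, since otherwise $y_i=0$ and $\ell_i(y)\le\beta_i(V_2^c)\le b$ by \eqref{e:inside}. Also $y_i<1$, since otherwise $\ell_i(y)=\beta_i(\emptyset)\le b+\Pol$ by \eqref{e:outside}. In particular, $i\notin V_1$.

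Obtain $z$ from $y$ by raising the $i$th coordinate slightly, so that $z_i<1$, $b+\Pol z_i<\ell_i(y)$, and $z_i<y_j$ whenever $y_i<y_j$. Then
\[
    h_i(z)\ge\ell_i(y)>b+\Pol z_i.
\]
For $k\ne i$, the set $\{j\mid z_j\ge z_k\}$ contains $\{j\mid y_j\ge y_k\}$, so $h_k(z)\ge h_k(y)\ge b+\Pol z_k$. Thus $z\in K$, contradicting the choice of $y$. \qed

\section{Proof of Theorem~\ref{t:main}}\label{a:main}

\subsection*{The upper bound}
Write $p(t)=M(x(t))$, $q(t)=m(x(t))$ and $f=p-q$. These functions are locally absolutely continuous because $M$ and $m$ are Lipschitz. At almost every interior point $t$ of $I$, the functions $x$, $p$ and $q$ are differentiable and
\[
    \ell_i(x(t))\le\dot{x}_i(t)\le h_i(x(t))\qquad\forall i\in\cV,
\]
by \eqref{e:interval} and $\mathcal{D}_i\subset[-w_{ii},w_{ii}]$. Fix such a $t$, and abbreviate $S_M=S_M(x(t))$ and $S_m=S_m(x(t))$.

For $i\in S_M$, the nonnegative function $p-x_i$ vanishes at $t$, so $\dot{p}(t)=\dot{x}_i(t)$. Likewise $\dot{q}(t)=\dot{x}_i(t)$ for $i\in S_m$. The velocity bounds then read
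\[
    \beta_i(\emptyset)\le\dot{p}(t)\le\beta_i(S_M)\quad\forall i\in S_M,\qquad
    \beta_i(\emptyset)\le-\dot{q}(t)\le\beta_i(S_m)\quad\forall i\in S_m.
\]
If $f(t)>0$, then $S_M$ and $S_m$ are disjoint, and (A1) yields $\dot{f}(t)\le\Aut(S_M)+\Aut(S_m)\le\Pol$.

Now take any $t^0\le t$ in $I$. We may assume $f(t)>0$. Let $s$ be the last zero of $f$ in $[t^0,t]$, or $s=t^0$ if there is none. Integrating over $(s,t]$ gives
\[
    0<f(t)\le f(s)+(t-s)\Pol.
\]
If $s=t^0$, this proves \eqref{e:upper}. Otherwise $f(s)=0$, so $\Pol>0$ and $f(t)\le(t-t^0)\Pol$, which again proves \eqref{e:upper}.

\subsection*{The extremal solution}
Take $b$ and $y$ from Lemma~\ref{l:profile}, and put $v:=b\pmb{1}+\Pol y$. By \eqref{e:profile} and \eqref{e:interval}, there is $\delta\in\mathbb{R}^n$ such that
\begin{equation}\label{e:delta}
    |\delta_i|\le w_{ii}\quad\text{and}\quad v_i\in\delta_i+\mathcal{U}_i(y)\qquad\forall i\in\cV.
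\end{equation}
Let $J:=\{t\in\mathbb{R}\mid r+\Pol t>0\}$ and $\tau(t):=\int_0^t\chi_J(s)\,\mathrm{d}s$, so that $r+\Pol\tau(t)=\max\{0,r+\Pol t\}$. Define
\begin{equation}
    d^*(t,x):=\chi_J(t)\,\delta,\qquad
    x^*(t):=ry+\tau(t)v=b\tau(t)\pmb{1}+\max\{0,r+\Pol t\}\,y.
\end{equation}
Then $d^*$ is admissible, $x^*$ is Lipschitz, and \eqref{e:sharp} holds because $\rng{y}=1$.

It remains to check the inclusion, and we may ignore the boundary of $J$, which has at most one point. For $t\in J$, the coordinates of $x^*(t)$ have the same order and the same ties as those of $y$. Hence $\mathcal{U}_i(x^*(t))=\mathcal{U}_i(y)$, while $\dot{x}^*(t)=v$ and $\mathcal{D}_i=\{\delta_i\}$, so the inclusion is \eqref{e:delta}. For $t$ outside the closure of $J$, all coordinates of $x^*(t)$ are equal, so $0\in\mathcal{U}_i(x^*(t))$, while $\dot{x}^*(t)=\pmb{0}$ and $\mathcal{D}_i=\{0\}$. Thus $x^*$ is a solution. \qed

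\end{document}
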